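# ON LIPSCHITZIAN STABILITY OF DIRECTIONALLY REGULAR SEMI-INFINITE PROGRAMS: EXACT SECOND-ORDER CONDITIONS AND THEIR GENERICITY FOR TAME DATA

Claude

*Autonomous unpublished manuscript*

We consider smooth semi-infinite programs that depend on a scalar parameter and satisfy a directional constraint qualification. Two conditions are shown to be necessary and sufficient for Lipschitzian stability of optimal solutions to hold in all programs with given derivatives up to order two at the reference point. They are strictly weaker than the assumptions of Shapiro (1994). Suppose in addition that the unperturbed program is semialgebraic or, more generally, definable in an o-minimal structure. We show that, after almost any linear change of the objective, the two conditions hold at every local solution that has a Lagrange multiplier, for all directionally regular perturbations whose derivative in the parameter is Lipschitz continuous in the index. The unperturbed constraints are kept fixed and may be degenerate. This second result fails for $C^\infty$ data.

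*Key words.* Semi-infinite programming, Lipschitzian stability, directional regularity, second-order conditions, genericity, o-minimal structures.

## 1. Introduction.

Let $T$ be a compact metric space and consider, for $t\ge 0$, the programs

$$(P_t)\qquad \min f(x,t)\quad\text{subject to } x\in\Phi(t)=\{x\in\mathbb R^n: h(x,t,\tau)\le 0,\ \tau\in T\}.$$

Throughout, $f$, $h$ and their first and second derivatives in $(x,t)$ are continuous in all variables. Gradients and Hessians are taken in $x$, and a *measure* is a finite nonnegative Borel measure on $T$. We fix $x_0\in\Phi(0)$ and ask when the optimal solutions near $x_0$ stay within $O(t)$ of it.

Put $\Delta=\{\tau: h(x_0,0,\tau)=0\}$, $d=\nabla f(x_0,0)$, $b(\tau)=\partial h(x_0,0,\tau)/\partial t$ and

$$\ell_t(u,\tau)=h(x_0,0,\tau)+u\cdot\nabla h(x_0,0,\tau)+tb(\tau).\tag{1.1}$$

For the Lagrangian $L(x,\mu,t)=f(x,t)+\int h(x,t,\tau)\,d\mu$ write $r(\mu)=\nabla L(x_0,\mu,0)$ and $H(\mu)=\nabla^2L(x_0,\mu,0)$. The set $M_0$ of Lagrange multipliers consists of the measures supported on $\Delta$ with $r(\mu)=0$. Let $M_1$ be the set of maximizers of $\int b\,d\mu$ over $M_0$, and let

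$$C_0=\{y: d\cdot y\le 0,\ y\cdot\nabla h(x_0,0,\tau)\le0\text{ for }\tau\in\Delta\}$$

be the critical cone.

Shapiro (1994, Theorem 3.1) proved that optimal solutions $\bar x(t)\to x_0$ satisfy $\bar x(t)-x_0=O(t)$ under three assumptions. The first is the Mangasarian-Fromovitz condition: for some $w$,

$$w\cdot\nabla h(x_0,0,\tau)<0,\qquad\tau\in\Delta.\tag{1.2}$$

The second is that the linearized program, of minimizing $d\cdot y$ subject to $\ell_1(y,\tau)\le0$, $\tau\in\Delta$, has a solution $\bar y$ with

$$\max_{\tau\in T}\ell_t(t\bar y,\tau)\le O(t^2).\tag{1.3}$$

The third is

$$\max_{\mu\in M_1}y\cdot H(\mu)y>0,\qquad y\in C_0\setminus\{0\}.\tag{1.4}$$

Later work replaced (1.2) by directional regularity, and added a curvature term to (1.4) for second-order regular constraints (Bonnans and Cominetti 1996, Bonnans, Cominetti and Shapiro 1998, Bonnans and Shapiro 2000, Chapter 4 and §5.4). These extensions of Shapiro's theorem give sufficient conditions, and they assume or imply the estimate

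$$\varphi(t)\le\varphi(0)+t\max_{\mu\in M_0}D_tL(x_0,\mu,0)+O(t^2)\tag{1.5}$$

for the optimal value $\varphi(t)$. This estimate can fail for stable programs with polynomial data. For related results see Gfrerer and Klatte (2016) and Ding, Sun and Zhang (2017), where the constraint space is finite-dimensional, and Cánovas et al. (2014), where the programs are linear.

We improve on Shapiro's theorem and its extensions in two ways, assuming directional regularity throughout.

In §2 we replace (1.3) and (1.4) by conditions that are necessary and sufficient for Lipschitzian stability of all programs with the given derivatives up to order two (Theorem 2.1). No criterion stated in terms of these derivatives can be weaker. Neither (1.5) nor second-order regularity is needed.

In §3 we show that for tame unperturbed data, (1.3) and (1.4) can almost always be omitted. Subtract $v\cdot x$ from the objective. For $v$ outside a set of dimension less than $n$, a local solution is Lipschitzian stable if and only if it has a Lagrange multiplier, provided $b$ is Lipschitz continuous (Theorem 3.1). The exceptional set does not depend on the perturbation.

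Classical genericity results obtain nondegeneracy by varying the constraints as well (Spingarn and Rockafellar 1979, Günzel, Jongen and Stein 2008). Closest to §3 are Bolte, Daniilidis and Lewis (2011), Drusvyatskiy, Ioffe and Lewis (2016) and Lee and Pham (2017). For a fixed semialgebraic problem and generic $v$, they obtain quadratic growth and smooth dependence of the solution on $v$. To treat perturbed constraints, Drusvyatskiy, Ioffe and Lewis also take the right-hand side to be generic. Here the constraints are perturbed from a prescribed, possibly degenerate, position.

## 2. Exact conditions for Lipschitzian stability.

We assume in this section the *directional regularity* condition of Gollan (1984) and Bonnans and Cominetti (1996): for some $w$,

$$w\cdot\nabla h(x_0,0,\tau)+b(\tau)<0,\qquad\tau\in\Delta.\tag{2.1}$$

It follows from (1.2) on scaling $w$. The left side of (2.1) is below a negative constant on an open neighborhood of $\Delta$, and $h(x_0,0,\cdot)$ is below a negative constant off that neighborhood. Hence there is $\gamma>0$ such that, for small $t$,

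$$\ell_t(tw,\tau)\le-\gamma t,\qquad\tau\in T.\tag{2.2}$$

We call $(P_t)$ *Lipschitzian stable* at $x_0$ if there are $c>0$ and a closed ball $W$ centered at $x_0$ such that, for all small $t>0$, the set $\Phi(t)\cap W$ is nonempty and all minimizers of $f(\cdot,t)$ over it lie within $ct$ of $x_0$. This implies the conclusion of Shapiro's theorem.

The *second-order data* of the program are the values at $(x_0,0)$ of $f$, of $h(\cdot,\cdot,\tau)$ for $\tau\in T$, and of their first and second derivatives. We call $(P_t)$ *robustly* Lipschitzian stable if every program with the same second-order data is Lipschitzian stable.

Consider the convex program

$$(Q_t)\qquad\min\ d\cdot z+\tfrac12\|z\|^2\quad\text{subject to } z\in Z(t)=\{z:\ell_t(z,\tau)\le0,\ \tau\in T\}.$$

It is a subproblem of the type used in the linearization method of Pshenichnyi (1994); see Drusvyatskiy and Lewis (2018) for the use of such steps in error bounds. By (2.2) it has a unique solution $z(t)$ for small $t>0$. Put

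$$p_t(\tau)=\ell_t(z(t),\tau)\le0,\qquad\psi(t)=f(x_0,0)+tD_tf(x_0,0)+d\cdot z(t).$$

**ASSUMPTION A.** *$z(t)=O(t)$ as $t\to0^+$.*

In the proofs of this section we take $x_0=0$. All estimates are uniform in $\tau$.

**LEMMA 2.1.** *For every $c>0$ there is $K>0$ such that the following hold for small $t>0$.*

(i) *If $\|u\|\le ct$ and $\ell_t(u,\cdot)\le ct^2$, there is $u'\in Z(t)$ with $x_0+u'\in\Phi(t)$ and $\|u'-u\|\le Kt^2$.*

(ii) *If $x\in\Phi(t)$ and $\|x-x_0\|\le ct$, then*

$$d\cdot z(t)+\tfrac12\|z(t)\|^2\le d\cdot(x-x_0)+Kt^2,\qquad f(x,t)\ge\psi(t)-Kt^2.$$

PROOF. For a constant $k>0$ and $t\le1/k$ let $u'=(1-kt)u+kt^2w$. Then $\|u'\|\le t\max\{c,\|w\|\}$. So $h(u',t,\cdot)\le\ell_t(u',\cdot)+c't^2$, with $c'\ge0$ independent of $k$. By (2.2), $\ell_t(u',\cdot)\le(c-k\gamma)t^2$. The choice $k=(c+c')/\gamma$ proves (i).

In (ii), Taylor's formula gives $\ell_t(x,\cdot)\le O(t^2)$. By (i), with a larger $c$, the set $Z(t)$ contains a point $x+O(t^2)$. Comparing this point with $z(t)$ in $(Q_t)$ gives the first inequality. The second follows by expanding $f$. □

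**LEMMA 2.2.** *If $(P_t)$ has, for all small $t>0$, a local solution $x(t)=x_0+O(t)$, then Assumption A holds.*

PROOF. By the Fritz John conditions (Pshenichnyi 1971) at $x=x(t)$, there are $\lambda\ge0$ and a measure $\mu$ on the active indices such that $\lambda+\mu(T)=1$ and

$$\lambda\nabla f(x,t)+\int\nabla h(x,t,\tau)\,d\mu=0.$$

Hence $\int\ell_t(x,\tau)\,d\mu=O(t^2)$ and $\int\nabla h(0,0,\tau)\,d\mu=-\lambda d+O(t)$. For every $u$, therefore,

$$\int\ell_t(u,\tau)\,d\mu=-\lambda\,d\cdot(u-x)+O(t^2+t\|u\|).$$

Taking $u=tw$ and using (2.2), we get $\gamma(1-\lambda)\le O(\lambda+t)$. Thus $\lambda$ is bounded away from zero. Taking $u=z(t)$, we then get $d\cdot(z(t)-x)\ge-O(t^2+t\|z(t)\|)$. Together with Lemma 2.1(ii) this gives $\|z(t)\|^2\le O(t^2+t\|z(t)\|)$, and so $z(t)=O(t)$. □

We now state the second-order condition.

**ASSUMPTION B.** *For every unit vector $y\in C_0$ there is $\varepsilon>0$ such that, whenever $0<s\le\varepsilon$ and $0<t\le\varepsilon s$, some measure $\mu$ satisfies*

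$$\int p_t\,d\mu+s\,y\cdot r(\mu)+\tfrac12s^2\,y\cdot H(\mu)y\ \ge\ \varepsilon s\|r(\mu)\|+\varepsilon s^2(1+\mu(T)).\tag{2.3}$$

The measure may depend on $s$ and $t$ and need not be a Lagrange multiplier. This lets the first two terms capture the curvature effect found by Kawasaki (1988). For unperturbed problems, approximate multipliers that vary with the step length were used by Ioffe (1991). A simple test for Assumption B is given in (2.7) below.

**THEOREM 2.1.** *Suppose that* (2.1) *holds. Then $(P_t)$ is robustly Lipschitzian stable at $x_0$ if and only if Assumptions A and B hold. In that case there are $\alpha,\beta>0$ and a closed ball $W$ centered at $x_0$ such that, for small $t>0$,*

$$f(x,t)\ge\psi(t)+\alpha\|x-x_0\|^2-\beta t^2,\qquad x\in\Phi(t)\cap W,\tag{2.4}$$

*and the minimum of $f(\cdot,t)$ over $\Phi(t)\cap W$ is $\psi(t)+O(t^2)$.*

PROOF. By Lemma 2.2, Assumption A is available in both directions of the proof. Add an isolated point $*$ to $T$. For given $y$, $s$ and $t$ put

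$$\begin{aligned}q(y',*)&=s\,d\cdot y'+\tfrac12s^2\,y\cdot\nabla^2f(0,0)y,\\ q(y',\tau)&=p_t(\tau)+s\,y'\cdot\nabla h(0,0,\tau)+\tfrac12s^2\,y\cdot\nabla^2h(0,0,\tau)y.\end{aligned}$$

Then (2.3) is the same as

$$\min_{\|y'-y\|\le\varepsilon}\Big\{q(y',*)+\int q(y',\tau)\,d\mu\Big\}\ge\varepsilon s^2(1+\mu(T)).\tag{2.5}$$

Let $s_k\to0$, $t_k/s_k\to0$, $y_k\to y$ and $x_k=z(t_k)+s_ky_k$. Then $(x_k,t_k)/s_k\to(y,0)$. Writing $q_k$ for $q$ at $(s_k,t_k)$, we have by Taylor's formula

$$\begin{aligned}f(x_k,t_k)-\psi(t_k)&=q_k(y_k,*)+o(s_k^2),\\ h(x_k,t_k,\tau)&=q_k(y_k,\tau)+o(s_k^2).\end{aligned}\tag{2.6}$$

*Sufficiency.* We claim that for some $\alpha>0$,

$$f(x,t)\ge\psi(t)+\alpha\|x\|^2\quad\text{whenever } x\in\Phi(t),\ \|x\|\le\alpha,\ 0<t\le\alpha\|x\|.$$

Otherwise take counterexamples $(x_k,t_k)$ for $\alpha=1/k$. Write $x_k=z(t_k)+s_ky_k$ with $s_k>0$ and $\|y_k\|=1$, and pass to a subsequence with $y_k\to y$. Then $s_k/\|x_k\|\to1$, and (2.6) shows that $q_k(y_k,\cdot)\le o(s_k^2)$ on $T\cup\{*\}$. Since $p_t=O(t)$ on $\Delta$, division by $s_k$ gives $y\in C_0$.

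Let $\varepsilon$ be given by Assumption B. For large $k$ we have $s_k\le\varepsilon$, $t_k\le\varepsilon s_k$, $\|y_k-y\|\le\varepsilon$ and $q_k(y_k,\cdot)\le\varepsilon s_k^2/2$. No measure can then satisfy (2.5), and the claim is proved.

Lemma 2.1(ii) covers the feasible points with $\|x\|\le t/\alpha$, so (2.4) follows. Lemma 2.1(i) with $u=z(t)$ gives a point of $\Phi(t)\cap W$ with objective value $\psi(t)+O(t^2)$. This proves Lipschitzian stability and the formula for the minimum. The stability is robust because (2.1) and Assumptions A and B involve only the second-order data.

*Necessity.* Suppose that Assumption B fails at $y$. For $\varepsilon=1/k$ there are $0<s_k\le1/k$ and $0<t_k\le s_k/k$ such that (2.5) fails for every $\mu$. After division by $1+\mu(T)$ this gives

$$\min_{\|y'-y\|\le1/k}\int q_k(y',\cdot)\,d\pi\le s_k^2/k$$

for all probability measures $\pi$ on $T\cup\{*\}$ with $\pi(\{*\})>0$. By continuity the same holds when $\pi(\{*\})=0$. The integral is affine and continuous in each of $y'$ and $\pi$, and both range over compact convex sets (with the weak* topology for $\pi$). The minimax theorem therefore gives $y_k$ with $\|y_k-y\|\le1/k$ and $q_k(y_k,\cdot)\le s_k^2/k$ on $T\cup\{*\}$.

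Put $x_k=z(t_k)+s_ky_k$. By (2.6) there are numbers $\eta_k\to0$, with $\eta_k\ge t_k/s_k$, such that

$$f(x_k,t_k)\le\psi(t_k)+\eta_ks_k^2,\qquad h(x_k,t_k,\cdot)\le\eta_ks_k^2.$$

Pass to a subsequence with $0<\|x_{k+1}\|\le\|x_k\|/4$. Take a $C^\infty$ function $\chi$ supported in the unit ball, with $\chi(0)=1$, and let

$$\omega(x)=\sum_k2\eta_ks_k^2\,\chi\big(2(x-x_k)/\|x_k\|\big).$$

The terms have disjoint supports, which accumulate only at $0$. On the $k$th support the derivatives of order $j\le2$ are $O(\eta_k\|x\|^{2-j})$. Hence $\omega$ is $C^2$ and vanishes at $0$ together with its first two derivatives.

The program with data $f-\omega$ and $h-\omega$ has the same second-order data as $(P_t)$. At $t=t_k$ the point $x_k$ is feasible for it, with objective value at most $\psi(t_k)-s_kt_k$. If this program were Lipschitzian stable, its minimum over some fixed ball would be at least $\psi(t)-O(t^2)$, by Lemma 2.1(ii). This is impossible, since $x_k\to0$ and $s_k/t_k\to\infty$. □

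Assumption B holds if for each unit vector $y\in C_0$ there are measures $\mu_t$ of bounded mass with

$$r(\mu_t)=O(t),\qquad\int p_t\,d\mu_t=O(t^2),\qquad\liminf_{t\to0^+}y\cdot H(\mu_t)y>0.\tag{2.7}$$

Indeed, for $t\le\varepsilon s$ the left side of (2.3) is then at least $(a-O(\varepsilon))s^2$ for some $a>0$, while the right side is $O(\varepsilon)s^2$.

Let us check that Theorem 2.1 contains Shapiro's theorem. For $\mu\in M_0$ we have

$$0\ge\int p_t\,d\mu=t\int b\,d\mu-d\cdot z(t).\tag{2.8}$$

Under (1.2) the linearized program has no duality gap, so $\int b\,d\mu=d\cdot\bar y$ for $\mu\in M_1$ (Shapiro 1994, §2). By (1.3) and Lemma 2.1(i),

$$d\cdot z(t)+\tfrac12\|z(t)\|^2\le t\,d\cdot\bar y+O(t^2).$$

Hence $0\ge\int p_t\,d\mu\ge\frac12\|z(t)\|^2-O(t^2)$ for $\mu\in M_1$. Assumption A follows, and (1.4) gives (2.7) with $\mu_t$ independent of $t$.

The version of Bonnans and Shapiro (2000), which uses (2.1) and (1.5) in place of (1.2) and (1.3), is covered too. Its conclusion gives Assumption A by Lemma 2.2. Then (1.5), (2.8) and Lemma 2.1(ii) give $\int p_t\,d\mu=O(t^2)$ on $M_1$. More generally, under (2.1), any hypothesis on the second-order data that guarantees Lipschitzian stability implies Assumptions A and B.

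In an important case we also obtain an exact test for the individual program.

**COROLLARY 2.1.** *Suppose that* (2.1) *holds. Then Assumption A implies $M_1\ne\emptyset$. If $y\cdot H(\mu)y>0$ for all $\mu\in M_1$ and all nonzero $y\in C_0$, then $(P_t)$ is Lipschitzian stable at $x_0$ if and only if Assumption A holds.*

PROOF. Necessity is Lemma 2.2. Let Assumption A hold. By the Slater condition (2.2), the program $(Q_t)$ has a multiplier $\nu_t$, so that $r(\nu_t)=-z(t)$ and $\int p_t\,d\nu_t=0$. The masses are bounded, because

$$-\gamma t\,\nu_t(T)\ge\int\ell_t(tw,\tau)\,d\nu_t=-(d+z(t))\cdot(tw-z(t))\ge-O(t).$$

Thus $\nu_t$ has weak* limit points as $t\to0^+$. They belong to $M_0$, since $r(\nu_t)\to0$ and $p_t\to h(0,0,\cdot)$ uniformly. Moreover,

$$0=\int p_t\,d\nu_t\le t\int b\,d\nu_t-(d+z(t))\cdot z(t).$$

With (2.8) this gives $\int b\,d\nu_t\ge\int b\,d\mu$ for all $\mu\in M_0$. So all the limit points belong to $M_1$. Under the hypothesis on $H$, the measures $\nu_t$ satisfy (2.7), and Theorem 2.1 applies. □

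The hypothesis on $H$ follows from (1.4) when $M_1$ is a singleton or the constraints are affine in $x$.

EXAMPLE 2.1. Let $T=[0,1]$, $x_0=0\in\mathbb R^2$, $f=x_1+x_2^2/2$ and

$$h=t\tau-\tau^jx_2-\tau^4-x_1,\qquad j\in\{2,3\}.$$

Conditions (1.2) and (1.4) hold, and the multiplier is unique. The solutions of the linearized program are the vectors $(0,y_2)$. All of them violate (1.3), as one sees at $\tau=(t/4)^{1/3}$. For small $t$ the optimal solution of this convex program is

$$x_1=(j-1)\tau^{2j}+3\tau^4,\qquad x_2=\tau^j,\qquad\text{where } t=j\tau^{2j-1}+4\tau^3.$$

So $\varphi(t)$ has order $t^{4/3}$, and (1.5) fails. For $j=3$ we have $x_2\sim t/4$, and Assumptions A and B hold by Corollary 2.1 and its proof. For $j=2$ we have $x_2=(t/6)^{2/3}$. Thus Theorem 2.1 is strictly stronger than the results based on (1.5), and (1.3) cannot simply be deleted from Shapiro's theorem.

## 3. Lipschitzian stability of tame programs.

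Let $(P_t^v)$ denote $(P_t)$ with the objective $f(x,t)-v\cdot x$. We write $f_v(x)=f(x,0)-v\cdot x$ and $h(x,\tau)=h(x,0,\tau)$. The following assumption, made throughout this section, concerns only the unperturbed program.

**ASSUMPTION C.** *$T$ is a compact subset of a Euclidean space and $U\subset\mathbb R^n$ is open. The sets $T$ and $U$, the function $f(\cdot,0)$ on $U$ and the function $h(\cdot,0,\cdot)$ on $U\times T$ are definable in one o-minimal structure on the real field.*

Semialgebraic data qualify with $U=\mathbb R^n$. Real analytic data with a compact semianalytic $T$ qualify with $U$ any bounded open ball. We use the following standard facts (van den Dries 1998, van den Dries and Miller 1996).

- Sets described by first-order formulas in definable objects are definable.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,1)$ is monotone near $0$.
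- Finitely many definable sets and functions admit a compatible decomposition into finitely many $C^1$ cells, on which the functions are $C^1$.

In particular, a countable definable set is finite. A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$, is nowhere dense and has Lebesgue measure zero. We call such a set *negligible*.

The next lemma is known from the theory of Verdier stratifications (cf. Loi 1998). We include its proof.

**LEMMA 3.1.** *Let $V\subset\mathbb R^n$ be an open ball and let $g:V\times(0,s_0)\to\mathbb R^k$ be definable, with each $g(v,\cdot)$ bounded near $0$. After $V$ is replaced by a suitable ball inside it and $s_0$ is decreased, the following hold. The map $g$ is $C^1$, its components are monotone in $s$, the limit $g_0(v)=\lim_{s\to0^+}g(v,s)$ is $C^1$, and $D_vg(v,s)\to Dg_0(v)$ as $s\to0^+$ for every $v\in V$.*

PROOF. We may treat one component at a time. Take a cell decomposition such that $g$ is $C^1$ and $\partial g/\partial s$ has constant sign on each open cell in its domain. The lowest such cell over an open cell of $V$ has the form $\{0<s<\theta(v)\}$, with $\theta$ continuous and positive. This gives the first two assertions. The limit $g_0$ exists and is definable, so it is $C^1$ on a smaller ball.

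The limits $a_j(v)=\lim_{s\to0^+}\partial(g-g_0)(v,s)/\partial v_j$ exist in $[-\infty,\infty]$. Suppose that $a_j>0$ on a ball. Select a definable $\sigma(v)>0$ such that this partial derivative is at least $\sigma(v)$ for $0<s<\sigma(v)$. On a smaller ball $\sigma$ is continuous and bounded away from zero. Integrating along a segment in the $j$th direction contradicts $g-g_0\to0$. The case $a_j<0$ is the same. Hence the sets $\{a_j\ne0\}$ are negligible, and some ball avoids them all. □

Let $\varepsilon\ge0$ and $R>0$. We call $x\in U$ *$(\varepsilon,R)$-stationary for $v$* if there are $\lambda_i\ge0$ and $\tau_i\in T$, $i=1,\dots,n+1$, with $\sum\lambda_i\le R$, such that

$$\Big\|\nabla f_v(x)+\sum_i\lambda_i\nabla h(x,\tau_i)\Big\|\le\varepsilon\tag{3.1}$$

and, whenever $\lambda_i>0$,

$$|h(x,\tau_i)|\le\varepsilon,\qquad h(x,\tau)\le h(x,\tau_i)+\varepsilon\|\tau-\tau_i\|\quad\text{for all }\tau\in T.\tag{3.2}$$

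The following error bound is the main step. Its proof adapts the "wing" argument used to construct Verdier stratifications (Loi 1998). Conditions of Verdier type were applied to generic linear changes of the objective, for a different purpose, by Davis, Drusvyatskiy and Jiang (2021).

**LEMMA 3.2.** *There is a negligible set $N_1$ with the following property. For all $v\notin N_1$, $x_0\in U$ and $R>0$ there are $\kappa,\delta>0$ such that, for every $\varepsilon\ge0$, every point $x$ that is $(\varepsilon,R)$-stationary for $v$ and has $\|x-x_0\|\le\delta$ satisfies $\|x-x_0\|\le\kappa\varepsilon$.*

PROOF. The set $N_1$ of those $v$ for which the assertion fails is definable. Suppose that it contains a ball $V$, and select definable $x_0(v)$ and $R(v)$ for which it fails. Shrinking $V$, we may assume that these functions are continuous, that $R(v)\le R$ for a constant $R$, and that the balls of some radius $s_0$ about the points $x_0(v)$ lie in one compact subset of $U$.

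For $0<s<s_0$, let $e(v,s)$ be the infimum of those $\varepsilon$ for which some $x$ with $\|x-x_0(v)\|=s$ is $(\varepsilon,R)$-stationary for $v$. It is finite, as one sees by taking $\lambda=0$. Failure of the assertion gives $\liminf_{s\to0^+}e(v,s)/s=0$. By monotonicity of definable functions,

$$\varepsilon(v,s):=e(v,s)+s^2=o(s)\quad\text{for each }v\in V.$$

Select a definable map $\xi(v,s)=(x,\lambda,\tau_1,\dots,\tau_{n+1})$ that satisfies $\|x-x_0(v)\|=s$ and the conditions of $(\varepsilon(v,s),R)$-stationarity. This map is bounded. Put

$$F(v,s)=f_v(x)+\sum_i\lambda_ih(x,\tau_i),$$

and apply Lemma 3.1 jointly to $\xi$, $\varepsilon$, $F$ and the composite functions $h(x,\tau_i)$.

Let a prime denote differentiation in one of the variables $v_1,\dots,v_n,s$. At a point where $\lambda_i>0$ we have

$$\big|[h(x,\tau_i)]'-x'\cdot\nabla h(x,\tau_i)\big|\le\varepsilon\|\tau_i'\|.\tag{3.3}$$

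To see this, give the variable an increment $\eta$, and let $\tilde x$ and $\tilde\tau_i$ be the new values. Continuity of $\nabla h$ and (3.2) give

$$\begin{aligned}h(\tilde x,\tilde\tau_i)-h(x,\tilde\tau_i)&=\eta\,x'\cdot\nabla h(x,\tau_i)+o(\eta),\\ h(x,\tilde\tau_i)-h(x,\tau_i)&\le\varepsilon|\eta|\,\|\tau_i'\|+o(\eta).\end{aligned}$$

Adding these and using both signs of $\eta$ proves (3.3). At a point where $\lambda_i=0$ we have $\lambda_i'=0$, since $\lambda_i\ge0$. It now follows from (3.1)–(3.3) that

$$|F'+v'\cdot x|\le(1+R)\,\varepsilon\,\|\xi'\|_1.\tag{3.4}$$

First use (3.4) for the variable $s$. The components of $\xi(v,\cdot)$ are bounded and monotone, so this curve has finite length. The function $\varepsilon(v,\cdot)$ is positive, monotone and tends to zero at $0$, so it is nondecreasing. Writing $F_0(v)=\lim_{s\to0^+}F(v,s)$ and integrating, we get

$$F(v,s)-F_0(v)=O(\varepsilon(v,s))=o(s).\tag{3.5}$$

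Next use (3.4) for the variables $v_j$. For fixed $v$ the derivative $D_v\xi(v,s)$ converges as $s\to0^+$. Hence $\nabla_vF(v,s)=-x(v,s)+o(s)$, and in the limit $\nabla_v F_0(v)=-x_0(v)$. The function $G=(F-F_0)/s$ therefore satisfies

$$\|\nabla_vG(v,s)\|=\|x(v,s)-x_0(v)\|/s+o(1)\to1\quad\text{for every }v\in V.$$

But $G(v,s)\to0$ by (3.5). Lemma 3.1, applied to $G$, gives $\nabla_vG(v,s)\to0$ on a smaller ball. This is a contradiction. □

We also need quadratic growth of a penalty function. The use of smooth branches of critical points in the next proof follows Drusvyatskiy, Ioffe and Lewis (2016). Put $m(x)=\max\{0,\max_\tau h(x,\tau)\}$.

**LEMMA 3.3.** *There is a negligible set $N\supset N_1$ with the following property. If $v\notin N$ and $x_0\in U$ is a local solution of $(P_0^v)$ that has a Lagrange multiplier, then there are $R_0,\alpha_0>0$ such that*

$$f_v(x)+R_0m(x)\ge f_v(x_0)+\alpha_0\|x-x_0\|^2\quad\text{for all $x$ near $x_0$.}\tag{3.6}$$

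PROOF. Let $S(v)$ be the set of points of $U\cap\Phi(0)$ that are $(0,R)$-stationary for $v$ for some $R$. By Carathéodory's theorem these are exactly the feasible points in $U$ that have a Lagrange multiplier. For $v\notin N_1$ and each positive integer $R$, the $(0,R)$-stationary points form a discrete set, by Lemma 3.2. So $S(v)$ is countable and definable, hence finite.

Select an admissible $R$ as a definable function on the graph of $S$. Take a $C^1$ cell decomposition of $\mathbb R^{2n}$ compatible with this graph and this function. Let $N$ be the union of $N_1$ and the nonopen cells of the induced decomposition of the $v$-space.

For $v$ and $x_0$ as in the statement, the cell containing $(v,x_0)$ lies over an open cell and has a finite fiber. It is therefore the graph of a $C^1$ map $u\mapsto\zeta(u)\in S(u)$, with $\zeta(v)=x_0$. For $u$ near $v$, the point $\zeta(u)$ has a multiplier of mass at most some constant $R_0$. The Hessians of the corresponding Lagrangians are bounded in norm, near $x_0$, by some $K>0$.

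Choose $\sigma\in(0,1/K)$ so that $D\zeta(v)+\sigma I$ is nonsingular. By the inverse function theorem, every $x$ near $x_0$ can be written as

$$x=\zeta(u)+\sigma(u-v),$$

where $u\to v$ as $x\to x_0$, and $\|x-x_0\|=O(\|u-v\|)$. The Lagrangian for $u$ has value $f_u(\zeta(u))$ and zero gradient at $\zeta(u)$. Consequently

$$f_u(x)+R_0m(x)\ge f_u(\zeta(u))-\tfrac12K\sigma^2\|u-v\|^2.$$

Adding $(u-v)\cdot x$ to both sides gives

$$f_v(x)+R_0m(x)\ge f_v(\zeta(u))+\tfrac12\sigma\|u-v\|^2.$$

Since $\zeta(u)$ is feasible and near $x_0$, we have $f_v(\zeta(u))\ge f_v(x_0)$, and (3.6) follows. □

We come now to the second main result.

**THEOREM 3.1.** *Under Assumption C there is a definable set $N\subset\mathbb R^n$ of dimension less than $n$, depending only on $U$ and the unperturbed program, with the following property. Let $v\notin N$ and let $x_0\in U$ be a local solution of $(P_0^v)$. Suppose that* (2.1) *holds and that $b=\partial h(x_0,0,\cdot)/\partial t$ is Lipschitz continuous on $T$. Then the following are equivalent for $(P_t^v)$:*

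(i) *there is a Lagrange multiplier at $x_0$;*

(ii) *the program is Lipschitzian stable at $x_0$;*

(iii) *Assumptions A and B hold.*

*In particular, all three statements are true if* (1.2) *holds.*

PROOF. Take $N$ from Lemma 3.3. Theorem 2.1 shows that (iii) implies (ii). Lemma 2.2 and Corollary 2.1 show that (ii) implies (i). Condition (1.2) implies (i) by the Fritz John conditions. By Theorem 2.1, it remains to deduce robust Lipschitzian stability from (i).

We may assume that $x_0=0$ and $f_v(0)=0$. Let $W\subset U$ be a closed ball about $0$ on which (3.6) holds. Let $K_b$ bound both $|b|$ and the Lipschitz constant of $b$, and put

$$m_t(x)=\max\Big\{0,\ \max_\tau\,[h(x,\tau)+tb(\tau)]\Big\}.$$

Then $|m_t-m|\le K_bt$. For small $t$ we have $m_t(tw)=0$, by (2.2), and $f_v(tw)\le K_1t$ for some $K_1>0$. Set

$$K_2=K_1+R_0K_b,\qquad R=\max\{R_0+1,\ K_2/\gamma\}.$$

Take $\kappa$ from Lemma 3.2 for this $R$, and let $\alpha=\min\{\alpha_0/2,\,1/(4\kappa)\}$.

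Let $u=u(t)$ minimize

$$\Psi_t(x)=f_v(x)+Rm_t(x)-\alpha\|x\|^2$$

over $W$, and put $\rho=m_t(u)$. We first show that $u=O(t)$. By (3.6),

$$f_v(u)\ge\alpha_0\|u\|^2-R_0(\rho+K_bt).\tag{3.7}$$

Since $\Psi_t(u)\le\Psi_t(tw)\le K_1t$, it follows that $\alpha\|u\|^2+\rho\le K_2t$. In particular $u\to0$, and $u$ is interior to $W$ for small $t$.

The function $\Psi_t$ is the maximum of a compact family of smooth functions, so zero lies in the convex hull of their active gradients at $u$. Thus there are $n+1$ pairs $\lambda_i\ge0$, $\tau_i\in T$, with $\sum\lambda_i\le R$, such that

$$\nabla f_v(u)+\sum_i\lambda_i\nabla h(u,\tau_i)=2\alpha u$$

and $h(u,\tau_i)+tb(\tau_i)=\rho$ whenever $\lambda_i>0$. For these $i$ we have $|h(u,\tau_i)|\le(K_2+K_b)t$ and

$$h(u,\tau)\le\rho-tb(\tau)\le h(u,\tau_i)+K_bt\|\tau-\tau_i\|,\qquad\tau\in T.$$

So $u$ is $(\varepsilon,R)$-stationary with $\varepsilon=2\alpha\|u\|+(K_2+K_b)t$. Lemma 3.2 gives $\|u\|\le\frac12\|u\|+\kappa(K_2+K_b)t$, and hence $u=O(t)$.

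Next we move $u$ toward feasibility. Let $\theta=\rho/(\rho+\gamma t)$ and $u_1=(1-\theta)u+\theta tw$. Then $u_1=O(t)$, and by (2.2),

$$\ell_t(u_1,\cdot)\le(1-\theta)\rho-\theta\gamma t+O(t^2)=O(t^2).$$

By (3.7) and the choice of $R$,

$$f_v(tw)-f_v(u)\le K_2t+R_0\rho\le R(\gamma t+\rho).$$

Therefore

$$\begin{aligned}f_v(u_1)&=f_v(u)+\theta[f_v(tw)-f_v(u)]+O(t^2)\\&\le f_v(u)+R\rho+O(t^2)=\Psi_t(u)+O(t^2).\end{aligned}$$

Now let $\hat f$ and $\hat h$ define any program with the same second-order data as $(P_t^v)$, and put $a=D_tf(0,0)$. By Lemma 2.1(i) this program has a feasible point $\tilde x(t)=u_1+O(t^2)$, and

$$\hat f(\tilde x(t),t)\le at+\Psi_t(u)+O(t^2).\tag{3.8}$$

On the other hand, the quantity

$$|\hat f(x,t)-f_v(x)-at|+R\max_\tau|\hat h(x,t,\tau)-h(x,\tau)-tb(\tau)|$$

is $o(\|x\|^2)+O(t\|x\|+t^2)$. So it is at most $\frac12\alpha\|x\|^2+\beta t^2$ on a smaller ball $W'$, for some $\beta$. If $x\in W'$ is feasible for this program, the maximum in the last display is at least $m_t(x)$. Hence

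$$\begin{aligned}\hat f(x,t)&\ge at+\Psi_t(x)+\tfrac12\alpha\|x\|^2-\beta t^2\\&\ge at+\Psi_t(u)+\tfrac12\alpha\|x\|^2-\beta t^2.\end{aligned}$$

Comparison with (3.8) shows that all minimizers over the feasible part of $W'$ are $O(t)$. □

Theorem 3.1 cannot be obtained by showing that the earlier hypotheses are generic. Take $T=[0,1]$, $f=x_1+x_2^2/2$ and $h=t\tau-(1+x_2^2)\tau^4-x_1$. For every $v$ with $v_1<1$, the unperturbed solution is $(0,v_2)$ and $\varphi(t)-\varphi(0)$ is positive of order $t^{4/3}$. So (1.3) and (1.5) fail on a whole half-plane.

The bound on the dimension of $N$ is sharp. In Example 2.1 with $j=2$, the coordinate $x_2$ has order $t^{2/3}$ for all $v=(v_1,0)$ with $v_1<1$. The next two examples concern the other assumptions.

EXAMPLE 3.1. Definability cannot be replaced by smoothness. Let $T=[0,1]$, and let $\chi_j\ge0$ be rescaled copies of one $C^\infty$ bump function with maximum $1$, supported in $(1/(j+1),1/j)$. Put $\varepsilon_j=\exp(-16^j)$, $f=x_1+x_2^2/2$ and

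$$h=-x_1+\sum_{j\ge1}\chi_j(\tau)\big[4^{-j}t-\varepsilon_j(2+\sin(16^jx_2))\big].$$

This function is $C^\infty$ in all variables. For $v_1<1$ the unperturbed solution is $(0,v_2)$, and (1.2) holds.

Let $t_j=4^{j+1}\varepsilon_j$, with $j$ large. At $t=t_j$ the $j$th bracket is at least $\varepsilon_j$, the later ones are less than $\varepsilon_j$, and the earlier ones are negative. The constraints thus reduce to $x_1\ge\varepsilon_j(2-\sin(16^jx_2))$. Every local solution satisfies $x_2-v_2=(1-v_1)16^j\varepsilon_j\cos(16^jx_2)$, and so

$$|x_2-v_2|/t_j=(1-v_1)\,4^{j-1}\,|\cos(16^jv_2)+o(1)|.$$

This is unbounded, because $\cos(16^jv_2)\to0$ would imply $\cos(16^{j+1}v_2)\to1$. Stability fails for every $v$ with $v_1<1$.

EXAMPLE 3.2. Hölder continuity of $b$ is not enough. Let $T=[-1,1]$, $f=x_1$ and $h=\tau x_2-\tau^2/2-x_1+tb(\tau)$. Given $v$ with $|v_2|<1-v_1$, put $\tau_0=v_2/(1-v_1)$ and $b(\tau)=\max\{0,\tau-\tau_0\}^{1/2}$. With $u=x_2-\tau_0$ and $\sigma=\tau-\tau_0$, the program amounts to minimizing

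$$\max_\sigma\big[\sigma u-\sigma^2/2+t\max\{0,\sigma\}^{1/2}\big].$$

At $t=0$ the solution is $u=0$. If $u=O(t)$, the bracket is at most $O(t^2)$ for $\sigma\le0$, and it is positive of order $t^{4/3}$ at $\sigma=t^{2/3}$. All maximizers $\sigma$ are then positive, so $u$ is not a local minimizer.

We end with an application of Lemma 3.2 to stationary points. Under (1.2) the estimate is uniform over all small perturbations, and no parametrization is needed.

**COROLLARY 3.1.** *Under Assumption C, let $v\notin N$ and let $x_0\in U$ be a local solution of $(P_0^v)$ satisfying* (1.2)*. There are a ball $W$ about $x_0$ and $c,\eta_0>0$ with the following property. Let $\hat f(x)$ and $\hat h(x,\tau)$ be continuous together with their gradients. Suppose that $\eta\le\eta_0$ bounds*

$$\|\nabla\hat f-\nabla f_v\|,\qquad|\hat h-h|,\qquad\|\nabla\hat h-\nabla h\|$$

*on $W\times T$, and bounds the Lipschitz constant of $(\hat h-h)(x,\cdot)$ for $x\in W$. Then every feasible point $x\in W$ of the program $(\hat f,\hat h)$ that has a Lagrange multiplier satisfies $\|x-x_0\|\le c\eta$.*

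PROOF. By Carathéodory's theorem the multiplier can be taken with $n+1$ atoms $\tau_i$ and weights $\lambda_i$. Active indices satisfy $|h(x,\tau_i)|\le\eta$. If $W$ and $\eta_0$ are small, (1.2) and compactness give $w\cdot\nabla\hat h(x,\tau_i)\le-\gamma'$ at these indices, for a fixed $\gamma'>0$. Multiplying the stationarity equation by $w$ bounds $\sum\lambda_i$ by a constant $R$. The active indices maximize $\hat h(x,\cdot)$, so $x$ is $((1+R)\eta,R)$-stationary for $v$. Shrink $W$ and apply Lemma 3.2. □

For instance, fix a strictly feasible linear matrix inequality $G(x)\succeq0$, let $T$ be the unit sphere and put $h(x,\tau)=-\tau\cdot G(x)\tau$. For every cost vector outside a semialgebraic set of dimension less than $n$, a small change of size $\eta$ in the cost and the matrices moves the nearby optimal solutions by $O(\eta)$. No nondegeneracy or strict complementarity assumption is required.
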